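# Approximating soft-capacitated facility location problem with failover lists

Claude

*Autonomous unpublished manuscript*

**Abstract** We study metric soft-capacitated facility location with unit demands when capacity must be installed before an adversary closes up to $\alpha$ sites. We ask how much is lost if clients are not reassigned centrally, but each takes the first surviving site on its own fixed list. The worst-case loss is $\Theta(\sqrt\alpha)$. The upper bound is attained by a deterministic algorithm that runs in polynomial time even when $\alpha$ is part of the input. If every soft capacity is at least $U$, the worst-case loss is $O(\sqrt{\alpha/U}+\log\alpha)$ and $\Omega(\sqrt{\alpha/U}+\sqrt{\log\alpha}/\log\log\alpha)$. These bounds match for $U\le\alpha/\log^2\alpha$. In contrast, sending each client to its nearest surviving open site can lose an unbounded factor, already for $\alpha=1$.

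**Keywords** Facility location · Approximation algorithm · Robust · Soft-capacitated · Failover list

## 1 Introduction

In the *Uncapacitated Facility Location Problem* (UFL) one opens facilities at candidate sites and connects every client to one of them, paying for openings and distances. In the *Soft-Capacitated Facility Location Problem* (SCFL) each copy of a facility serves a bounded number of clients, and a site may hold many copies. Jain and Vazirani (2001) reduced SCFL to UFL by making the facility cost linear in the load. Mahdian et al. (2003) obtained ratio 2 in this way.

Sites can also fail. In *The Robust Fault-Tolerant Facility Location Problem* (RFTFL) of Chechik and Peleg (2010), an adversary closes up to $\alpha$ sites and each client goes to its nearest surviving facility. They gave a ratio linear in $\alpha$ for fixed $\alpha$. Byrka et al. (2010) improved it to $\alpha+5+4/\alpha$, and Cai et al. (2012) to $\alpha+4$.

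Cai et al. also introduced *The Robust Soft-Capacitated Facility Location Problem* (RSCFL), and obtained ratio $2(\alpha+4)$ through the linear-cost reduction. That reduction puts the price of capacity into the connection cost, so capacity is paid for scenario by scenario. It does not provide one set of copies that suffices for all scenarios.

If the copies must be bought beforehand, it matters who decides where a displaced client goes. A central planner can solve a transportation problem after seeing the failures. A client acting alone can only try sites in some order until one answers. The nearest-facility rule is one such order, but we are free to design others. This paper asks how much more the best fixed orders cost than central reassignment. We have not found this question in the literature.

The closest work concerns routing. Borokhovich and Schmid (2013) showed that, in a complete network with local failover rules, $\varphi$ link failures can force load $\sqrt\varphi$ on some link. They also showed that random permutations come within a logarithmic factor of this. Pignolet et al. (2017) obtained schemes of optimal order from block designs. These results concern maximum load and involve no distances or opening costs. El Housni et al. (2021) compared static and adaptive assignment in facility location when the demand, rather than the set of sites, is uncertain. Chechik and Peleg (2012) and Fernandes et al. (2016) treated capacities and failures for the $k$-center objective, with central reassignment.

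In this paper we show that fixed lists lose a factor of $\Theta(\sqrt\alpha)$ in the worst case. Let OPT be the optimum under central reassignment. We compute, deterministically and in polynomial time, a list solution with facility cost $O(\sqrt\alpha)\,\mathrm{OPT}$ and connection cost $O(\log\alpha)\,\mathrm{OPT}$. If every copy can serve at least $U$ clients, a randomized variant has ratio $O(\sqrt{\alpha/U}+\log\alpha)$. The first term is necessary. The second cannot be lowered below $\Omega(\sqrt{\log\alpha}/\log\log\alpha)$ for any $U$, and we leave this gap open. The nearest-facility rule admits no bound in terms of $\alpha$.

The main obstacle is that a central planner can use the same spare capacity for different clients in different scenarios. Lemmas 4 to 6 show that this sharing can be confined to fixed local pools. We use several known tools: the radii of Mettu and Plaxton (2003), filtering as in Shmoys et al. (1997), and region growing as in Leighton and Rao (1999).

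Section 2 defines the problems. Section 3 reduces the design of lists to the purchase of pools. Section 4 gives the algorithm, Sect. 5 the lower bounds, and Sect. 6 concludes. Throughout, clients have unit demands and are listed explicitly, and distances satisfy the triangle inequality. Hidden constants are absolute, and $\log\alpha$ means $\max\{1,\log_2\alpha\}$.

## 2 Definition

We are given sites $\mathcal F$, a set $\mathcal D$ of $n$ clients, a metric $c$ on $\mathcal F\cup\mathcal D$ in which points may coincide, and an integer $1\le\alpha<|\mathcal F|$. A copy at site $i$ costs $f_i\ge0$ and serves up to $u_i$ clients, where $u_i$ is a positive integer. A *scenario* is a set $A\subseteq\mathcal F$ with $|A|\le\alpha$. All copies at the sites of $A$ are closed.

In *The Robust Installed-Capacity Facility Location Problem* (RICFL) we choose a number $z_i$ of copies for each site. For every scenario $A$ we also choose an assignment $\sigma_A:\mathcal D\to\mathcal F\setminus A$ that sends at most $u_iz_i$ clients to each site $i$. We minimize

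$$\sum_i f_iz_i+\max_A\sum_j c_{\sigma_A(j)j}.$$

The two terms are the *facility cost* and the *connection cost*. The optimum is denoted by OPT.

*The Failover-List Facility Location Problem* (FLFL) adds one requirement. Every client $j$ has an ordered list of at least $\alpha+1$ distinct sites, and $\sigma_A(j)$ must be the first entry outside $A$.

The *price of failover lists* $\Gamma(\alpha,U)$ is the supremum of the FLFL optimum divided by OPT, over all instances with $\mathrm{OPT}>0$ and $u_i\ge U$ for all $i$. Thus $\Gamma(\alpha,1)$ is the price over all instances.

For a vector $h$ and a set $S$ we write $h(S)=\sum_{i\in S}h_i$.

## 3 Reduction

In this section and the next, $U$ is an integer with $1\le U\le\alpha$ and $U\le u_i$ for all $i$. Put $a_i=f_i/u_i$. The *linear cost* of a capacity vector $h\in\mathbb Z_{\ge0}^{\mathcal F}$ is

$$g(h)=\sum_{i:h_i>0}(f_i+a_ih_i).$$

The function $g$ is subadditive, and installing $h$ costs $\sum_if_i\lceil h_i/u_i\rceil\le g(h)$.

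For an integer $W\ge1$, call $h$ a *$W$-pool* if $h(\mathcal F\setminus A)\ge W$ for every scenario $A$.

**Lemma 1** *A vector $h$ is a $W$-pool if and only if $\sum_i\min\{h_i,H\}\ge W+\alpha H$ for some $H\in\{1,\dots,W\}$. For $W\le n$, a $W$-pool of least linear cost on a given set of sites can be found in polynomial time, if one exists.*

*Proof* Closing $\alpha$ sites removes at most $\alpha H$ from the sum, so the condition is sufficient.

Conversely, let $H$ be the smaller of $W$ and the $(\alpha+1)$th largest entry of $h$, which is positive. If $H=W$, then $\alpha+1$ entries contribute $W$ each. Otherwise the $\alpha$ largest entries contribute $\alpha H$, and the rest are not truncated and sum to at least $W$.

For each $H$, dynamic programming minimizes $g(h)$ subject to $0\le h_i\le H$ and $\sum_ih_i\ge W+\alpha H$. ∎

We next treat identical sites. The use of random orders and of designs follows the routing papers cited above. We need a version that remains valid when only a few sites survive.

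**Lemma 2** *For every $m$ with $\alpha<m<4\alpha$ there are $U(m-\alpha)$ orderings of an $m$-set such that, after any $\alpha$ or fewer elements are removed, no element is first in more than $40\sqrt{\alpha U}$ orderings. Independent uniformly random orderings have this property for all these $m$ simultaneously with probability at least $1-2^{-12\sqrt\alpha}$. For $U=1$ there is a deterministic polynomial-time construction.*

*Proof* Put $w=m-\alpha$, $L=\lceil20\sqrt{mU}\rceil$ and $k=\min\{L,w-1\}$. Note that $L\ge20U$. Take $Uw$ random orderings and fix an element $i$.

A *witness* consists of $k$ other elements and $L$ orderings in each of which $i$ precedes all $k$ of them. The expected number of witnesses is at most $\binom mk\binom{Uw}{L}(k+1)^{-L}$. If some removal makes $i$ first in $L$ orderings, then at least $w-1$ other elements survive, so there are at least $\binom{w-1}k$ witnesses. By Markov's inequality this has probability at most

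$$\frac{\binom mk}{\binom{w-1}k}\left(\frac{eUw}{L(k+1)}\right)^L.$$

If $k=L$, the first factor is at most $(2em/w)^L$, and the bound is at most $(2e^2mU/L^2)^L$. If $k=w-1<L$, the first factor is at most $\binom{m+L}L$, and the bound is at most $(e^2U(m+L)/L^2)^L$. Both are at most $2^{-L}$. Summing over $i$ and $m$ gives at most $12\alpha^22^{-20\sqrt\alpha}\le2^{-12\sqrt\alpha}$.

Now let $U=1$, and choose a prime $q$ with $\sqrt m\le q\le2\sqrt m$. If $w\le q$, any orderings will do. Otherwise embed the $m$-set in $\mathbb F_q^2$, and put $b=\lceil w/q\rceil\le q$ and $\gamma=\lfloor q/b\rfloor\ge q^2/(4w)$. For each slope $\delta$ and each $0\le t<b$, form an ordering that runs through the lines of slope $\delta$ with intercepts $t\gamma,t\gamma+1,\dots$ modulo $q$. Keep $w$ of these $qb$ orderings.

Let $T$ be the surviving set, so $|T|\ge w$. A random non-vertical line contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. The number of its points in $T$ thus has mean $|T|/q$ and variance at most $|T|/q$. By Chebyshev's inequality, at most $q^3/w$ non-vertical lines miss $T$.

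Suppose $i$ is the first survivor in $n_\delta\ge1$ orderings of slope $\delta$. Their starting intercepts are at cyclic distance at least $\gamma$ from each other. So one of them passes at least $(n_\delta-1)\gamma$ whole lines before reaching $i$, and these lines miss $T$. Hence

$$\sum_\delta n_\delta\le q+\frac{q^3}{w\gamma}\le5q\le20\sqrt\alpha.\qquad∎$$

We fix one such family for each $m$ and reuse it throughout.

**Lemma 3** *Given a $W$-pool $h$ and $O(W)$ clients, we can give the clients lists within the support of $h$, and find a capacity vector $\hat h$ that these lists respect in every scenario, with $g(\hat h)=O(\sqrt{\alpha/U})\,g(h)$.*

*Proof* The vector $h'_i=\lceil h_i/U\rceil$ is a $W'$-pool for $W'=\lceil W/U\rceil$. Take $H\le W'$ from Lemma 1. Write each site $i$ down $\min\{h'_i,H\}$ times in succession, and deal the first $W'+\alpha H$ symbols cyclically into $H$ sets. No set receives a site twice, every set $S$ has more than $\alpha$ sites, and $\sum_S(|S|-\alpha)=W'$.

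Cut each set of size at least $4\alpha$ into parts with sizes in $[2\alpha,4\alpha)$. Now $\sum_S(|S|-\alpha)\ge W'/2$, and site $i$ lies in at most $h'_i$ sets. Lemma 2 supplies at least $UW'/2\ge W/2$ orderings in total, and we give each to $O(1)$ clients.

In any scenario the load of a site $i$ with $h_i>0$ is $O(\sqrt{\alpha U})\,h'_i=O(\sqrt{\alpha/U})(h_i+U)$. Let $\hat h_i$ be this bound. The cost estimate follows from $a_iU\le f_i$. ∎

## 4 The failover-list facility location problem

A client's list will start with a *home*, continue through $O(\log\alpha)$ *layers* of growing radius, and end in a pool. The client has a private unit of capacity at its home and at each of its layer sites. Only pool capacity is shared.

Fix a guess $B>0$ for OPT. The algorithm makes three tests. We show that they all pass if $B\ge\mathrm{OPT}$, and that the output is cheap relative to $B$ whenever they pass.

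Let $(z^*,\sigma^*)$ be an optimal RICFL solution and put $s_i=u_iz^*_i$. If $B\ge\mathrm{OPT}$, then

$$\sum_{i:s_i>0}f_i\le B,\qquad\sum_ia_is_i\le B,\qquad\sum_jc_{\sigma^*_A(j)j}\le B\quad\text{for all }A.\tag{1}$$

**Homes.** Run the 3-approximation algorithm of Jain and Vazirani (2001) on the metric UFL instance with opening costs $f_i$ and connection costs $a_i+c_{ij}$. The site serving $j$ is its home. *Test 1* is that this solution costs at most $9B$. By (1), it passes if $B\ge\mathrm{OPT}$.

**Radii.** Put $K=\lceil\log_2\alpha\rceil$ and $\lambda=12K+32$. Let $\mathcal D(j,r)$ be the set of clients at distance at most $r$ from client $j$, and define

$$\tau_j=\min\{r>0:\ r\,|\mathcal D(j,r)|\ge\lambda B\}.$$

Comparing balls gives $|\tau_j-\tau_k|\le c_{jk}$. The definition also gives

$$|\mathcal D(j,r)|\le\lambda B/\tau_j\le|\mathcal D(j,\tau_j)|\qquad\text{for all }r<\tau_j,\tag{2}$$

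where the first inequality follows by letting $r$ increase to $\tau_j$. Finally, the Lipschitz property implies

$$\tau_j\le2\tau_k\qquad\text{whenever }c_{ij}\le\tau_j/3\text{ and }c_{ik}\le\tau_k/3\text{ for some site }i.\tag{3}$$

**Layers.** Fix $0<\varepsilon\le1/\lambda$. Call $r_j=\varepsilon\tau_j$ the *weight* of $j$. Put $N(j)=\{i:c_{ij}\le r_j\}$ and $N(J)=\bigcup_{j\in J}N(j)$. Consider the following program, in which $x_{ij}$ is present only for $i\in N(j)$.

$$\begin{aligned}\text{Minimize }\ &\sum_if_iy_i+\sum_{i,j}a_ix_{ij}+\sum_jr_j\eta_j\\ \text{s.t. }\ &\sum_ix_{ij}+\eta_j=1&&\forall j;\\ &\sum_jr_jx_{ij}\le(9B/\alpha)\,y_i&&\forall i;\\ &0\le x_{ij}\le y_i\le1,\quad\eta_j\ge0&&\forall i\ \forall j.\end{aligned}$$

The program has no scenario variables. Its second constraint ensures that any $\alpha$ sites together carry weight $O(B)$.

**Lemma 4** *If $B\ge\mathrm{OPT}$, the program has value at most $24B$.*

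*Proof* Let $\rho_i=\max\{r_j:i\in N(j)\}$, or $0$ if there is no such $j$. Put $\kappa_i=\min\{s_i\rho_i,B/\alpha\}$. We first show that for $X\subseteq\mathcal D$,

$$r(X)\ge2B\quad\Longrightarrow\quad\kappa(N(X))\ge B.\tag{4}$$

Let $A=\{i\in N(X):s_i\rho_i\ge B/\alpha\}$. If $|A|\ge\alpha$ we are done. Otherwise $A$ is a scenario. By (1), the clients $j\in X$ with $\sigma^*_A(j)\notin N(j)$ weigh at most $B$. The others are served in $N(X)\setminus A$, where site $i$ receives weight at most $s_i\rho_i=\kappa_i$ from them. This proves (4).

Next we show that for every $J\subseteq\mathcal D$,

$$r(J)\le9\kappa(N(J))+5B.\tag{5}$$

Discard the clients of $J$ with $\sigma^*_\emptyset(j)\notin N(j)$, which weigh at most $B$. Partition the rest into *stars* according to $\sigma^*_\emptyset(j)$. If the star of site $i$ weighs less than $B/\alpha$, it weighs at most $\kappa_i$. Discard these stars too, at a loss of at most $\kappa(N(J))$. Let $J'$ be what is left, and call two stars $S,S'$ adjacent if $N(S)\cap N(S')\ne\emptyset$.

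Pick a remaining star $X_0$ and a client $j_0\in X_0$, and write $\tau=\tau_{j_0}$. Let $X_t$ be the union of the stars within $t$ steps of $X_0$ in the graph of remaining stars. Every client of $X_t$ is reached from $j_0$ in at most $2t+1$ hops, where a hop joins clients $j,k$ with $N(j)\cap N(k)\ne\emptyset$.

By (3), a hop from $j$ has length at most $3\varepsilon\tau_j$. This is at most $6\varepsilon\tau$ as long as $c_{jj_0}\le\tau$. For $t\le K+2$ we have $6(2t+1)<\lambda$, so by induction all of $X_t$ is at distance less than $\tau$ from $j_0$. By (2),

$$r(X_t)\le2\varepsilon\tau\cdot\lambda B/\tau\le2B\qquad(t\le K+2).$$

Since $2^{K+2}r(X_0)\ge4B$, some $t<K+2$ satisfies $r(X_{t+1})\le2r(X_t)$. Keep $X_t$ as a *piece*, delete $X_{t+1}$, and repeat until no star remains.

The pieces have disjoint neighborhoods and weigh at most $2B$ each. Together they weigh at least $r(J')/2$. Merge them greedily into $b$ batches with weights in $[2B,4B)$, leaving over less than $2B$. Applying (4) to each batch gives $\kappa(N(J))\ge bB$. Hence $r(J')\le8bB+4B\le8\kappa(N(J))+4B$, and (5) follows.

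Now let each client $j$ supply $r_j$ units to the sites of $N(j)$, and let site $i$ absorb at most $9\kappa_i$. By (5) and the max-flow min-cut theorem, all but $5B$ units can be routed. Let $r_jx_{ij}$ be the flow from $j$ to $i$, let $\eta_j=1-\sum_ix_{ij}$, and let $y_i$ indicate $s_i>0$. This solution is feasible.

By (3), $r_j\ge\rho_i/2$ for $i\in N(j)$, so $\sum_jx_{ij}\le18s_i$. By (1) the value is at most $B+18B+5B$. ∎

Put $\theta=45B/\alpha$.

**Lemma 5** *From a solution of value at most $24B$ we can compute, in polynomial time, sets $P_j\subseteq\mathcal F$ with the following properties.*

*(a) $c_{ij}\le5r_j$ for all $i\in P_j$.*

*(b) The clients with $P_j=\emptyset$ weigh at most $96B$ in total.*

*(c) For the other clients, the share $\omega_j=r_j/|P_j|$ lies between $\min\{r_j,\theta\}$ and $2\min\{r_j,\theta\}$.*

*(d) Every site $i$ satisfies $\sum_{j:i\in P_j}\omega_j\le6\theta$, and lies in at most six sets $P_j$ with $|P_j|\ge2$.*

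*(e) The vector $h_i=|\{j:i\in P_j\}|$ satisfies $g(h)=O(B)$.*

*Proof* Scan the sites in nondecreasing order of $a_i$, making each *pending* in turn. Whenever the pending sites of some $N(k)$ have $y$-mass at least $1/4$, they form a *block* and cease to be pending. Such a block contains the newest site. So after each step every $N(k)$ has pending mass below $1/4$, and every block has mass in $[1/4,5/4)$. The *leader* of a block is a member with least $f_i$. The opening costs of the leaders sum to at most $4\sum_if_iy_i$.

If $\eta_j>1/4$, put $P_j=\emptyset$. This gives (b).

For any other client put $\beta_j=4\sum_ia_ix_{ij}$, and consider the moment when exactly the sites with $a_i\le\beta_j$ have been scanned. At most $1/4$ of the $x$-mass of $j$ is on unscanned sites, by Markov's inequality. Less than $1/4$ is on pending sites. So at least $1/4$ is on blocks already formed. Move this part to the leaders of those blocks, and scale it to total mass 1. Call the result $\bar x_{ij}$.

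Every leader $i$ satisfies

$$\sum_jr_j\bar x_{ij}\le4\cdot\frac54\cdot\frac{9B}\alpha=\theta.$$

If $\bar x_{ij}>0$, then $a_i\le\beta_j$. Moreover, the block of $i$ meets $N(j)$ and lies in some $N(k)$, so $c_{ij}\le r_j+2r_k\le5r_j$ by (3).

Put $n_j=\max\{1,\lfloor r_j/\theta\rfloor\}$. The numbers $n_j\bar x_{ij}$ lie in $[0,1]$ and sum to $n_j$ over $i$. By integrality of bipartite flows, there are sets $P_j$ of size $n_j$, within the support of $\bar x$, such that site $i$ lies in at most $\lceil\sum_jn_j\bar x_{ij}\rceil$ of them. Properties (a) and (c) follow.

Since $5\varepsilon\le1/3$, (3) and (c) show that the shares of the clients with $\bar x_{ij}>0$ are within a factor 4 of each other. Let $\omega\le2\theta$ be the largest of them. Then

$$\sum_{j:i\in P_j}\omega_j\le\omega\Big(1+\sum_jn_j\bar x_{ij}\Big)\le2\theta+4\sum_jr_j\bar x_{ij}\le6\theta.$$

A client with $n_j\ge2$ has share at least $\theta$, which completes (d).

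Finally, $a_i\le f_i$, so $g(h)$ is at most seven times the opening cost of the leaders plus $\sum_j\beta_j$. This is $O(B)$. ∎

By (b) and (d), every scenario $A$ satisfies

$$\sum_{j:P_j\subseteq A}r_j\le96B+6\theta\alpha=366B.\tag{6}$$

We solve the program for $\varepsilon_k=2^{-k}/\lambda$, $k=0,\dots,K$. *Test 2* is that every value is at most $24B$. Let $P^k_j$ be the sets obtained for $\varepsilon_k$.

**Pools.** Scan the clients in nondecreasing order of $\tau_j$. If an earlier center $p$ has $c_{jp}\le4\tau_j$, let $p$ be the *center of $j$*. Otherwise $j$ becomes its own center. For a center $p$ put

$$\mathcal F_p=\{i:c_{ip}\le2\tau_p\},\qquad W_p=\lceil\lambda B/(2\tau_p)\rceil\le n.$$

The sets $\mathcal F_p$ are disjoint. Using Lemma 1, compute a cheapest $W_p$-pool on each $\mathcal F_p$. *Test 3* is that these pools exist and have total linear cost at most $2B$.

This test passes if $B\ge\mathrm{OPT}$. Indeed, $\mathcal D(p,\tau_p)$ has at least $\lambda B/\tau_p$ clients, and each $\sigma^*_A$ serves at most $B/\tau_p$ of them outside $\mathcal F_p$. So the restriction of $s$ to $\mathcal F_p$ is a $W_p$-pool, and $g(s)\le2B$ by (1).

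A center may have far more than $W_p$ clients. The next lemma shows that the excess clients can pool the sites of their last layer.

**Lemma 6** *If the tests pass, we can partition $\mathcal D$ into classes $Q$, each with a $W_Q$-pool $h^Q$, such that $|Q|=O(W_Q)$ and $\sum_Qg(h^Q)=O(B)$. Moreover, $c_{ij}=O(\tau_j)$ whenever $j\in Q$ and $h^Q_i>0$.*

*Proof* We use layer 0, so $P_j=P^0_j$ and $r_j=\tau_j/\lambda$. For each site $i$ used in this layer, fix a client $k(i)$ with $i\in P_{k(i)}$. If $P_j\ne\emptyset$, choose $i\in P_j$ and call $j'=k(i)$ the *anchor* of $j$. By Lemma 5(a) and (3), $\tau_j/2\le\tau_{j'}\le2\tau_j$ and $c_{jj'}\le\tau_j$.

Place $j$ in the *group* $(p,\ell)$, where $p$ is the center of $j'$ and $\ell=\lfloor\log_2(\tau_{j'}/\tau_p)\rfloor\ge0$. The members of this group satisfy

$$2^{\ell-1}\tau_p\le\tau_j\le2^{\ell+2}\tau_p,\qquad c_{jp}\le9\tau_j.\tag{7}$$

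Call a group $G$ *heavy* if $r(G)\ge192\,\theta\alpha=8640B$. Each heavy group is a class, with $h^G_i=|\{j\in G:i\in P_j\}|$. By (7) and Lemma 5(c), its shares lie in some interval $[\omega,16\omega]$. Hence

$$h^G_i\le6\theta/\omega\quad\text{for all }i,\qquad h^G(\mathcal F)\ge r(G)/(16\omega)\ge12\,\theta\alpha/\omega.$$

Any $\alpha$ sites therefore hold at most half of $h^G(\mathcal F)$. Since $h^G(\mathcal F)\ge|G|$, the vector $h^G$ is a $\lceil|G|/2\rceil$-pool. The distance bound follows from (7) and Lemma 5(a).

All clients with $P_j=\{i\}$ are in one group. So by Lemma 5(d) each site occurs in at most seven of these pools, and by Lemma 5(e) their total linear cost is $O(B)$.

For each center $p$ we form one more class, which uses the pool on $\mathcal F_p$. It consists of the groups $(p,\ell)$ that are not heavy, together with the clients with $P_j=\emptyset$ whose center is $p$. By (7), such a group has $O(2^{-\ell}\lambda B/\tau_p)$ members. By Lemma 5(b), there are at most $96\lambda B/\tau_p$ clients of the second kind. So the class has $O(W_p)$ members. Each member $j$ is within $9\tau_j+2\tau_p\le13\tau_j$ of every site of $\mathcal F_p$. Test 3 bounds the cost of these pools. ∎

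**The solution.** Apply Lemma 3 to every class. The list of client $j$ consists of its home, then $P^K_j,P^{K-1}_j,\dots,P^0_j$, and then its pool list. Later repetitions of a site are deleted.

We install one unit of capacity for every home entry and every layer entry, and add the vectors $\hat h^Q$. A client stops either at an entry with a private unit or at the first survivor of its pool list. So the capacities are respected in every scenario. By Test 1 and Lemmas 3, 5(e) and 6, the facility cost is $O(\log\alpha+\sqrt{\alpha/U})\,B$.

To bound the connection cost, fix a scenario $A$ and classify the clients by where they stop.

- Clients stopping at home pay at most $9B$ in total.
- A client stopping in $P^K_j$ has its home $i$ in $A$, and pays at most $5\tau_j/(\lambda\alpha)$. If $c_{ij}>\tau_j/3$, this is at most $c_{ij}$, and these distances sum to at most $9B$. Among the other clients with home $i$, let $j_0$ have the largest radius. All of them lie in $\mathcal D(j_0,2\tau_{j_0}/3)$, so by (2) their radii sum to at most $\lambda B$. They pay at most $5B/\alpha$ for each $i\in A$.
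- A client stopping in $P^k_j$ with $k<K$ has $P^{k+1}_j\subseteq A$, and pays at most $10\,\varepsilon_{k+1}\tau_j$. By (6) the total is $O(B)$ for each $k$.
- A client stopping in its pool has $P^0_j\subseteq A$, and pays $O(\tau_j)=O(\lambda)\,\varepsilon_0\tau_j$. By (6) the total is $O(\lambda B)$.

The connection cost is therefore $O(\log\alpha)\,B$.

It remains to choose $B$. Scale the data to integers, and start with $B$ so small that our bound on the total cost is below 1. Double $B$ until the three tests pass. Either the first guess passes and the solution costs 0, or $B/2$ failed and $B<2\,\mathrm{OPT}$. Every step takes polynomial time. Taking $U=1$ and the explicit construction of Lemma 2 gives the following theorem.

**Theorem 1** *There is a deterministic algorithm, polynomial in the input size for arbitrary $\alpha$, that finds an FLFL solution with facility cost $O(\sqrt\alpha)\,\mathrm{OPT}$ and connection cost $O(\log\alpha)\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the RICFL optimum.*

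For general $U$ we use random orderings, after replacing $U$ by $\min\{U,\alpha\}$.

**Theorem 2** *Suppose $u_i\ge U$ for all $i$. There is a randomized polynomial-time algorithm that, with probability at least $1-2^{-12\sqrt\alpha}$, finds a feasible FLFL solution of cost $O(\sqrt{\alpha/U}+\log\alpha)\,\mathrm{OPT}$.*

## 5 The price of failover lists

The first lower bound adapts the prefix-counting argument of Borokhovich and Schmid (2013). One overloaded site is not enough here, because capacities may be unequal and only their sum is charged.

**Lemma 7** *If $\alpha\ge2U$, then $\Gamma(\alpha,U)\ge\frac14\lfloor\sqrt{\alpha/(2U)}\rfloor$.*

*Proof* Place $\alpha U$ clients and $2\alpha$ sites at one point, with $f_i=1$ and $u_i=U$. One copy per site is feasible for RICFL, so $\mathrm{OPT}\le2\alpha$.

Take any list solution and put $k=\lfloor\sqrt{\alpha/(2U)}\rfloor$. Call site $i$ *big* if $z_i\ge k$, and *small* otherwise. If at least $\alpha/2$ sites are big, the cost is at least $\alpha k/2$.

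Otherwise every list has at least $\alpha/2\ge k$ small sites. Mark the first $k$ small sites on every list. Suppose a small site $i$ is marked on $m_i$ lists, and choose $\min\{m_i,kU\}$ of them. Close all big sites, and all marked sites that precede $i$ on the chosen lists. This closes at most $\alpha/2+k^2U\le\alpha$ sites and sends all chosen clients to $i$.

Hence $Uz_i\ge\min\{m_i,kU\}$. Since $z_i<k$, we get $Uz_i\ge m_i$. There are $\alpha Uk$ marks, so the cost is at least $\alpha k$. ∎

The second lower bound holds however large $U$ is. It rests on a familiar feature of high-dimensional Euclidean space: a random cut rarely separates a given close pair, although it passes near most points (cf. Charikar et al. 1998).

We use two standard facts. By Kantorovich–Rubinstein duality, the transportation distance between two finitely supported distributions on $\mathbb R^d$ is the largest difference between their means of a 1-Lipschitz function. By the Poincaré inequality, a 1-Lipschitz function of a uniform point of a unit cube has standard deviation at most $1/\pi$, in any dimension.

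**Lemma 8** *For all sufficiently large $\alpha$ and every $U$, we have $\Gamma(\alpha,U)=\Omega(\sqrt{\log\alpha}/\log\log\alpha)$.*

*Proof* Let $k$ be the largest even integer with $k^{k^2}\le\alpha/2$, and put $d=k^2$. Divide $[-\frac12,\frac12]^d$ into $k^d$ equal subcubes, and let $V$ be the set of their centers, with Euclidean distances. At each point of $V$ place $t=\lfloor2\alpha/|V|\rfloor$ sites and $tU$ clients, with $f_i=u_i=U$. The number $M$ of sites lies in $[3\alpha/2,2\alpha]$, and $n=MU$.

We first show that $\mathrm{OPT}\le5n$. Open three copies per site, at cost $3n$. In any scenario at least $M/3$ sites survive, so spreading the clients evenly over the survivors respects the capacities.

Every point of the cube is within $\sqrt d/(2k)=1/2$ of the center of its subcube. So a 1-Lipschitz function has standard deviation at most $1/\pi+1/2<1$ over the sites. By the Cauchy–Schwarz inequality, its mean over the survivors differs from its overall mean by at most $\sqrt3$. The even spread can therefore be realized at cost at most $\sqrt3\,n$. Flow integrality gives an integral assignment that costs no more.

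Now take a list solution with facility cost $Z$, which here equals its total capacity. Let $\mathrm{pos}_j(A)$ be the position of $\sigma_A(j)$ on the list of $j$. If site $i$ is among the first $\mathrm{pos}_j(A)$ entries of that list, then $j$ goes to $i$ in the scenario $A\setminus\{i\}$. For a given $i$, this can hold for at most $u_iz_i$ clients. Hence

$$\sum_j\mathrm{pos}_j(A)\le Z\qquad\text{for every scenario }A.\tag{8}$$

Put $R=\sqrt{d/(128\ln d)}$, and suppose $Z\le Rn/1000$. By (8), in every scenario at most $n/1000$ clients go beyond position $\sqrt d$.

Choose $\xi$ uniformly from $\{\pm1/\sqrt d\}^d$, and close all sites at points $v$ with $\langle\xi,v\rangle>0$. By symmetry of $V$, at most $M/2\le\alpha$ sites are closed. Independently choose a uniform client, at the point $v$ say, and let $X=\langle\xi,v\rangle$. Then $X$ is symmetric, with

$$\mathbb EX^2=(1-k^{-2})/12\ge1/16,\qquad\mathbb EX^4\le3/16.$$

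The Paley–Zygmund inequality gives $\Pr[X^2\ge1/64]\ge3/256$, so $\Pr[X\ge1/8]\ge3/512$.

For fixed points $v,v'$ at distance at most $R$, Hoeffding's inequality gives

$$\Pr[\langle\xi,v\rangle\ge1/8\text{ and }\langle\xi,v'\rangle\le0]\le\exp\big(-d/(128R^2)\big)=1/d.$$

Apply this to those of the client's first $\sqrt d$ entries that lie within distance $R$ of it. The client travels farther than $R$ with probability at least

$$\frac3{512}-\frac1{\sqrt d}-\frac1{1000},$$

which exceeds $1/1000$ for large $\alpha$. So some scenario has connection cost at least $Rn/1000$.

In all cases the list solution costs at least $Rn/1000\ge(R/5000)\,\mathrm{OPT}$. Finally, $d\ln d=\Theta(\log\alpha)$, so $R=\Theta(\sqrt{\log\alpha}/\log\log\alpha)$. ∎

Combining Lemmas 7 and 8 with Theorem 2, we obtain the following.

**Theorem 3** *For all sufficiently large $\alpha$ and every $U\ge1$,*

$$\Omega\Big(\sqrt{\alpha/U}+\frac{\sqrt{\log\alpha}}{\log\log\alpha}\Big)\ \le\ \Gamma(\alpha,U)\ \le\ O\big(\sqrt{\alpha/U}+\log\alpha\big).$$

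*In particular, $\Gamma(\alpha,1)=\Theta(\sqrt\alpha)$, and $\Gamma(\alpha,U)=\Theta(\sqrt{\alpha/U})$ whenever $U\le\alpha/\log^2\alpha$.*

The freedom to design the lists is essential. Take an integer $w$ and $w^2$ regions far from each other, with $u_i=1$ everywhere. Each region lies on a line and contains:

- $\alpha$ sites of cost 0 at position $-2$;
- one site of cost 0 and $w$ clients at position $0$;
- one site of cost $1/w$ and one client at position $1$.

Open one copy of each paid site and $w+1$ copies of each free site. A scenario affects at most $\alpha$ regions, and a free site survives in each of them. So $\mathrm{OPT}\le w+\alpha(2w+3)$.

Now require every client to use a nearest surviving open site. If the paid site of a region is not open, the client at position 1 pays at least 1 in the empty scenario. If it is open, closing the site at position 0 sends $w$ further clients to it, so its copies cost at least 1. The total cost is thus at least $w^2$. Letting $w$ grow proves the last theorem.

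**Theorem 4** *For every $\alpha\ge1$, the cheapest solution in which all clients use a nearest surviving open site can exceed $\mathrm{OPT}$ by an arbitrarily large factor.*

## 6 Concluding remark

When soft capacity is bought before the failures, fixed failover lists cost $\Theta(\sqrt\alpha)$ times as much as central reassignment in the worst case, and lists meeting this bound can be found efficiently. The loss becomes at most logarithmic once a copy serves $\alpha/\log^2\alpha$ clients, but it never becomes constant. We have not determined the exact order for larger $U$. For $U\ge\alpha$ it lies between $\sqrt{\log\alpha}/\log\log\alpha$ and $\log\alpha$. An explicit construction in Lemma 2 for all $U$ would also make Theorem 2 deterministic.

## References

- Borokhovich M, Schmid S (2013) How (not) to shoot in your foot with SDN local fast failover: a load-connectivity tradeoff. arXiv:1309.3150
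- Byrka J, Ghodsi M, Srinivasan A (2010) LP-rounding algorithms for facility-location problems. arXiv:1007.3611
- Cai S, Yang W, Tang Y (2012) Approximating soft-capacitated facility location problem with uncertainty. J Comb Optim; arXiv:1207.0271
- Charikar M, Chekuri C, Goel A, Guha S, Plotkin S (1998) Approximating a finite metric by a small number of tree metrics. In: FOCS
- Chechik S, Peleg D (2010) Robust fault tolerant uncapacitated facility location. In: STACS, pp 191–202
- Chechik S, Peleg D (2012) The fault tolerant capacitated k-center problem. In: SIROCCO
- El Housni O, Goyal V, Shmoys D (2021) On the power of static assignment policies for robust facility location problems. In: IPCO; arXiv:2011.04925
- Fernandes CG, de Paula SP, Pedrosa LLC (2016) Improved approximation algorithms for capacitated fault-tolerant k-center. arXiv:1608.01721
- Jain K, Vazirani V (2001) Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J ACM 48:274–296
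- Leighton T, Rao S (1999) Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J ACM 46:787–832
- Mahdian M, Ye Y, Zhang J (2003) A 2-approximation algorithm for the soft-capacitated facility location problem. In: APPROX, LNCS 2764, pp 129–140
- Mettu R, Plaxton CG (2003) The online median problem. SIAM J Comput 32:816–832
- Pignolet YA, Schmid S, Trédan G (2017) Load-optimal local fast rerouting for resilient networks. In: DSN
- Shmoys D, Tardos É, Aardal K (1997) Approximation algorithms for facility location problems. In: STOC, pp 265–274
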